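Claude

*Autonomous unpublished manuscript*

A COUNTING PROOF OF THE SUBGROUP WIDTH BOUND IN PROGRAMMATIC WEAK SUPERVISION

ABSTRACT

Confidence constraints on a whole data pool can say very little about the labels in a small part of it. Anonymous (2026) makes this precise for binary labels: the interval for a subgroup's class proportion has width at least $\min\{1,\rho s^\star\}$, where $\rho$ is the pool size divided by the group size and $s^\star$ is the slack in the constraints. The original proof constructs two interpolation paths, bounds the moment shift along each, and calibrates a common step. We replace that calculation with a count. Changing one of $n$ labels moves each pool statistic by at most $1/n$, so the constraints allow $ns^\star$ units of label mass to be moved. Spending this allowance inside the group proves the bound. The proof takes a few sentences, uses no outside result, and works for any number of classes. It also locates an explicit subinterval of the reported interval, which we show to be best possible.

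1 INTRODUCTION

Users of programmatic weak supervision often need to know how common a class is within a chosen group of instances. For example, the share of spam among the messages containing a certain word decides whether that word makes a useful labeling rule. Álvarez et al. (2025) bound such proportions by optimizing over all label assignments that approximately match estimated pool averages.

These intervals can be valid and still uninformative. The main theorem of Anonymous (2026, Theorem 3) bounds their width from below and gives a group size under which they equal $[0,1]$. It is the reason that paper adds constraints local to each group.

We prove the theorem by counting labels. Suppose that a pool has 1600 instances and that some labeling meets every constraint with margin $0.02$. Any 32 of its labels can then be changed without breaking a constraint. A group of at most 32 instances can be relabeled entirely, and in a larger group the count of a class can be moved by 32 in some direction or else through its whole range. Allowing fractions of a label turns this observation into the full proof.

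This paper makes two contributions.

- We give a counting proof of the width bound, with the original hypotheses and constant (Theorem 2 and Appendix A).
- We read a stronger, two-sided conclusion from the same proof and show that it is sharp (Section 4).

2 RELATED WORK

**Subgroup intervals in weak supervision.** The feasible set and its intervals are due to Álvarez et al. (2025), who note that group size affects width. Center slack and the quantitative bound are due to Anonymous (2026). Appendix A of that paper contains the only earlier proof we know. Its Appendix E also states the multiclass bound and a refinement with separate upward and downward steps, without writing out proofs. We therefore claim neither the binary nor the multiclass inequality as new.

**Partial identification.** Bounding a count from aggregate data and then dividing by the group size goes back to Duncan & Davis (1953). The original proof's mixtures with a point mass have the form of the contamination model of Huber (1964), whose identification bounds were studied by Horowitz & Manski (1995). Our proof uses a total variation neighborhood in place of these mixtures.

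**Sensitivity and mass transfer.** The ideas behind the proof are standard. The effect of one record on a bounded average is the basic sensitivity calculation of differential privacy (Dwork et al., 2006). Turning constraint margins into an inscribed ball underlies the Chebyshev center (Boyd & Vandenberghe, 2004). Moving mass between outcomes is a usual way to optimize over a total variation ball, as in De Bock (2026). We combine these ideas directly and invoke no result from these works.

3 GLOBAL CONSTRAINTS AND LABEL COUNTS

We first fix the notation, following Anonymous (2026), and then state the bound and compare its two proofs.

**Setting.** A pool consists of instances $1,\dots,n$ with labeling-function outputs $\Lambda_1,\dots,\Lambda_n$. Labels come from a finite set $\mathcal Y$ with at least two elements. An *assignment* $p=(p_1,\dots,p_n)\in\Delta(\mathcal Y)^n$ gives each instance a probability distribution on $\mathcal Y$. Features $\Phi_1,\dots,\Phi_d$ define its pool moments

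$$g_k(p)=\frac1n\sum_{i=1}^n\sum_{z\in\mathcal Y}p_i(z)\,\Phi_k(\Lambda_i,z).$$

Given estimates $\hat\tau_k$ and tolerances $\lambda_k\ge0$, the feasible set is

$$\mathcal U=\{p\in\Delta(\mathcal Y)^n:\ |g_k(p)-\hat\tau_k|\le\lambda_k\ \text{ for } k=1,\dots,d\}.\tag{1}$$

All statements below are deterministic, so the origin of the estimates and tolerances plays no role.

For a non-empty group $I\subseteq\{1,\dots,n\}$ and a label $y$, call $\sum_{i\in I}p_i(y)$ the *count* of $y$ in $I$. Dividing by $|I|$ gives the *group proportion*. When $\mathcal U\neq\emptyset$, the interval $C_I(y)$ runs from the smallest to the largest group proportion over $\mathcal U$. Its length is $W_I(y)$, and we put $\rho_I=n/|I|$.

**Definition 1 (Center slack).** The margin of $p$ in constraint $k$ is $s_k(p)=\lambda_k-|g_k(p)-\hat\tau_k|$. For non-empty $\mathcal U$, put $s^\star=\max_{p\in\mathcal U}\min_k s_k(p)$. The maximum exists by compactness, and we call any maximizer a *center*.

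**Theorem 2 (Width lower bound; Anonymous, 2026, Theorem 3).** *Suppose that $\mathcal U\ne\emptyset$ and that all feature values lie in $[0,1]$. For each non-empty group $I$ and each label $y$,*

$$W_I(y)\ge\min\{1,\rho_I s^\star\}.\tag{2}$$

*Moreover, $s^\star=\min_k\lambda_k$ whenever $\hat{\boldsymbol\tau}$ is realizable, that is, whenever some assignment has $g(p)=\hat{\boldsymbol\tau}$.*

The case $\mathcal Y=\{0,1\}$ is exactly the original theorem. Appendix A gives the proof.

**Comparison with the original proof.** The original proof is itself elementary. Like ours, it starts from a center and uses the boundedness of the features. After reducing to the positive label, it:

1. defines one interpolation toward the all-positive labeling of $I$ and another toward the all-negative labeling;
2. computes and bounds a moment-shift vector for each;
3. chooses a step that is feasible for both;
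4. evaluates the two resulting proportions and subtracts, so that the unknown starting proportion cancels.

These steps arise because an interpolation parameter must be converted separately into a change of moments and a change of proportion, in each direction. We measure a change by the mass it moves. That single number equals the change in the count and, divided by $n$, bounds the change in every moment. No interpolation formula, shift vector, step calibration or cancellation is then needed. Feasibility is settled once, before the group, label or direction is chosen.

4 LOCATION AND SHARPNESS

The proof identifies the counts that can be reached. It therefore says where the interval lies as well as how long it is. Throughout this section we keep the hypotheses of Theorem 2.

**Corollary 3 (Two-sided bound).** *If $q$ is the group proportion of $y$ in $I$ at a center, then*

$$C_I(y)\supseteq[\,q-\rho_Is^\star,\ q+\rho_Is^\star\,]\cap[0,1].\tag{3}$$

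Thus $W_I(y)\ge2\rho_Is^\star$ when $\rho_Is^\star\le\min\{q,1-q\}$, which is twice the bound in (2). The interval equals $[0,1]$ as soon as $|I|\max\{q,1-q\}\le ns^\star$. The original interpolations can also yield (3) if their estimates are refined and their steps are chosen separately. The counting proof needs no refinement.

**Rules that vote for one class.** For a rule that either votes for a fixed class or abstains, Anonymous (2026, Appendix A.1) bounds the width on its firing group by $\min\{1,2\rho_I\lambda_k\}$. The same observation, combined with (3), gives the exact interval in the following case.

**Proposition 4 (Sharpness).** *Suppose that $\hat{\boldsymbol\tau}$ is realizable and that a coordinate $k$ of smallest tolerance has $\Phi_k(\Lambda_i,z)=\mathbb 1\{i\in I,\ z=y\}$. Then (3) is an equality, with $q=\rho_I\hat\tau_k$. If also $\hat\tau_k=0$, then (2) is an equality.*

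Appendix B proves both statements. It also shows that equality in (3) occurs for every group and all values $q\in[0,1]$ and $s^\star\ge0$.

5 CONCLUSION

Center slack is an allowance of $ns^\star$ label changes that may be spent anywhere in the pool. Spending it within one group gives the width bound and its sharp two-sided form. It also explains the threshold $|I|\le ns^\star$: a group of that size can be relabeled at will.

AI USE STATEMENT

An AI system produced the proofs and the text of this paper.

REFERENCES

Verónica Álvarez, Santiago Mazuelas, Steven An, and Sanjoy Dasgupta. Reliable programmatic weak supervision with confidence intervals for label probabilities. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2025. arXiv:2508.03896.

Anonymous. Group-local anchoring for subgroup intervals in programmatic weak supervision. Submission to ICLR 2027, 2026.

Stephen Boyd and Lieven Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

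Jasper De Bock. Computing lower expectations with respect to total variation distance and chi-squared divergence balls. *arXiv preprint arXiv:2605.30091*, 2026.

Otis Dudley Duncan and Beverly Davis. An alternative to ecological correlation. *American Sociological Review*, 18(6):665–666, 1953.

Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith. Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography Conference*, 2006.

Joel L. Horowitz and Charles F. Manski. Identification and robustness with contaminated and corrupted data. *Econometrica*, 63(2):281–302, 1995.

Peter J. Huber. Robust estimation of a location parameter. *The Annals of Mathematical Statistics*, 35(1):73–101, 1964.

A PROOF OF THEOREM 2

The argument uses only the definitions of Section 3.

> **Theorem 2 (restated).** Suppose that $\mathcal U\ne\emptyset$ and that all feature values lie in $[0,1]$. For each non-empty group $I$ and each label $y$, we have $W_I(y)\ge\min\{1,\rho_Is^\star\}$. Moreover, $s^\star=\min_k\lambda_k$ whenever $\hat{\boldsymbol\tau}$ is realizable.

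Moving mass $\varepsilon$ from one label to another at a single instance changes each $g_k$ by at most $\varepsilon/n$, because the features lie in $[0,1]$. Starting from a center, where every margin is at least $s^\star$, we may therefore move any total mass up to $ns^\star$ without leaving $\mathcal U$.

Within $I$, moving mass to $y$ raises the count by the amount moved, until the count reaches $|I|$, and moving mass away from $y$ lowers it likewise, until it reaches $0$. Hence

$$\text{every count in }[0,|I|]\text{ within }ns^\star\text{ of the center's count is attained in }\mathcal U.\tag{4}$$

These counts either fill $[0,|I|]$ or extend the full distance $ns^\star$ on one side. So $|I|\,W_I(y)\ge\min\{|I|,ns^\star\}$, which is (2).

Finally, $\min_k s_k(p)\le\min_k\lambda_k$ for every $p$, and an assignment with $g(p)=\hat{\boldsymbol\tau}$ lies in $\mathcal U$ and attains equality. □

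B PROOFS FOR SECTION 4

These results supplement Theorem 2 and are not used in its proof.

B.1 Two-sided bound

> **Corollary 3 (restated).** If $q$ is the group proportion of $y$ in $I$ at a center, then $C_I(y)\supseteq[q-\rho_Is^\star,\,q+\rho_Is^\star]\cap[0,1]$.

Divide the counts in (4) by $|I|$. □

B.2 Sharpness

> **Proposition 4 (restated).** Suppose that $\hat{\boldsymbol\tau}$ is realizable and that a coordinate $k$ of smallest tolerance has $\Phi_k(\Lambda_i,z)=\mathbb 1\{i\in I,\ z=y\}$. Then (3) is an equality, with $q=\rho_I\hat\tau_k$. If also $\hat\tau_k=0$, then (2) is an equality.

For this feature, the group proportion of any assignment $p$ equals $\rho_Ig_k(p)$. Realizability gives $s^\star=\lambda_k$, so every center has $g_k=\hat\tau_k$ and hence $q=\rho_I\hat\tau_k$. Constraint $k$ of (1), multiplied by $\rho_I$, now says that every feasible group proportion lies within $\rho_Is^\star$ of $q$. Since proportions lie in $[0,1]$, this is the reverse of inclusion (3). When $\hat\tau_k=0$, the interval is $[0,\min\{1,\rho_Is^\star\}]$. □

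To attain prescribed values, fix $I$, $y$, $q\in[0,1]$ and $s\ge0$. Take one labeling function that votes $y$ on $I$ and abstains elsewhere, with the single feature $\Phi_1(\Lambda_i,z)=\mathbb 1\{\Lambda_i=z\}$. Set $\hat\tau_1=q/\rho_I$ and $\lambda_1=s$. Any assignment with $p_i(y)=q$ on $I$ realizes $\hat\tau_1$, so Proposition 4 applies with $s^\star=s$. Consequently (3) cannot be improved in terms of $(q,\rho_I,s^\star)$, and the case $q=0$ shows that (2) cannot be improved in terms of $(\rho_I,s^\star)$.
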